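\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp error bounds for learning bifurcations of generic nonlinear parametric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equation-driven neural networks (EDNNs) locate bifurcations of a nonlinear parametric system by minimizing a loss along a learned solution branch. The error estimate of Hao and Zheng is local, needs a branch that is smooth at the bifurcation, and contains the unknown solution error. In this paper, we show that for generic systems of any size the loss alone controls the error, globally and at every singularity. If $k$ parameters are held fixed during the search, then on every slice the loss bounds the distance to the bifurcation set raised to the power $2k+2$. The bound is uniform over the slices once $k$ exceptional points are added to each. We also prove that continuous branches of a generic system with $d$ parameters are H\"older continuous with exponent $1/(d+1)$. Both exponents and the number of exceptional points are optimal. Under the hypothesis of Hao and Zheng, we double their order of convergence. The main tool is a multipoint version of Sard's theorem.
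\end{abstract}

\noindent\textbf{Keywords:} neural networks $\cdot$ nonlinear parametric systems $\cdot$ bifurcations $\cdot$ error bounds

\section{Introduction}

Steady states of models in biology, physics and engineering solve nonlinear systems $F(u,p)=0$ with $n$ unknowns $u$ and $d$ parameters $p$. The parameters at which some solution has a singular Jacobian form the bifurcation set $\Sigma$, where solutions can merge or disappear. A numerical method returns a point at which the equations and the singularity condition hold only approximately. Thus one needs an error bound that turns a small residual into a small distance from $\Sigma$.

Several kinds of error bounds are available. One kind comes from \emph{numerical bifurcation analysis} \cite{MS,BRR}. These bounds are precise, but each treats a specified singularity, such as a turning point or a simple bifurcation point. Another is the \emph{{\L}ojasiewicz inequality}, which applies to every polynomial system. The known bounds on its exponent are exponential in the number of variables, which is unavoidable in the worst case \cite{KS,BM}. A third approach uses \emph{genericity}: Sard's theorem and the Lyusternik--Graves theorem \cite{DR} give a linear error bound for a single generic system. However, a family of systems can contain degenerate members that no small perturbation removes. The closest quantitative result that we know is due to Pukhlikov \cite{Pu}. In $k$ variables, the multiplicities of solutions that occur in codimension $k$ are at most $e^{O(\sqrt k)}$, and they reach $2^{\lfloor\sqrt k\rfloor}$. Using the multiplicity as the exponent therefore gives a bound that grows faster than any power of $k$.

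Neural networks have been used to compute bifurcation diagrams \cite{FCRS,SS}, and losses that control the solution error are known for monotone problems \cite{CDG}. Hao and Zheng \cite{HZ} train an equation-driven neural network (EDNN) $u_N$ on a solution branch $\bar u$ and then minimize a loss $f$, recalled in \eqref{loss}. Under a transversality condition at a bifurcation point $p^*$, their main theorem \cite[Theorem 3.2]{HZ} states that the minimizer $(p_N^*,v_N^*)$ satisfies
\begin{equation}\label{old}
\|p_N^*-p^*\|^2\le C_1f(u_N(p_N^*),p_N^*,v_N^*)+C_2\|u_N(p_N^*)-\bar u(p_N^*)\|.
\end{equation}
The last term is unknown in practice. The proof is a Taylor expansion along the branch, so it is local and excludes turning points. Moreover, to compute a bifurcation curve or surface one holds $k$ parameters $q$ fixed, searches in the remaining parameters $s$, and repeats as $q$ varies. Such a sweep can pass through degenerate slices.

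Our paper gives an estimate that covers all of these situations for generic $F$. Let $\Sigma_q$ be the bifurcation set in the slice $q$. Theorem~\ref{main} provides, for \emph{every} $q$, a set $Y_q=\{y_1,\dots,y_k\}$ such that
\[
\dist(s,\Sigma_q\cup Y_q)^2\prod_{j=1}^k\|s-y_j\|^2\le Cf,
\qquad
\dist(s,\Sigma_q)^{2k+2}\le C_qf,
\]
with $C$ independent of $q$. These inequalities hold for any network and at any point of the search domain. The exponent does not depend on the number of unknowns, the number of searched parameters, or the degree of $F$. For $k=0$ they read $\dist(p,\Sigma)^2\le Cf$, which can also be derived from the classical theorems above. To our knowledge they are new for $k\ge1$, where no finite list of normal forms is available in general. We also determine the optimal H\"older exponent of generic branches (Theorem~\ref{holder}) and sharpen \eqref{old} under its own hypothesis (Theorem~\ref{smooth}). Section 2 recalls the algorithm; Section 3 contains the convergence analysis; Section 4 gives examples and proves optimality; Section 5 concludes.

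\section{EDNN and bifurcation sets}

Fix $R>0$ and put $I=[-R,R]$ and $J=[-R-1,R+1]$. Let $\mathcal C^r=C^r(J^{n+d};\R^n)$ with its usual norm, and let $F\in\mathcal C^2$. The bifurcation set is the compact set
\[
\Sigma=\{p\in J^d:\ F(u,p)=0\text{ and }\det F_u(u,p)=0\text{ for some }u\in J^n\}.
\]
A \emph{branch} is a continuous map $\bar u:E\to I^n$, with $E\subset I^d$, such that $F(\bar u(p),p)=0$. We write $\Sigma(\bar u)\subset\Sigma$ for the set of $p\in E$ at which $F_u(\bar u(p),p)$ is singular.

Split $p=(s,q)\in\R^m\times\R^k$, where $m\ge1$, $k\ge0$ and $m+k=d$, and put $\Sigma_q=\{s:(s,q)\in\Sigma\}$. For a fixed $\lambda>0$, the loss of \cite{HZ} is
\begin{equation}\label{loss}
f(u,p,v)=\frac{\|F_u(u,p)v\|^2}{\|v\|^2}+\frac\lambda2\|F(u,p)\|^2,\qquad v\in\R^n\setminus\{0\}.
\end{equation}
Their algorithm, applied on slices, has two steps.
\begin{enumerate}
\item Train a continuous network $u_N:I^d\to I^n$ on data $(p_i,\bar u(p_i))$, $1\le i\le K$.
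\item For a given $q\in I^k$, minimize $f(u_N(s,q),(s,q),v)$ over $s\in I^m$ and $\|v\|=1$. Return a minimizer $p_N^*=(s_N^*,q)$.
\end{enumerate}
The case $k=0$ is a search in all parameters. One extra ReLU layer clips the output of any network to $I^n$.

Vector norms are Euclidean. Distances to sets are truncated: $\dist(x,S)=\min\{1,\inf_{y\in S}\|x-y\|\}$, which is $1$ for empty $S$. Empty products equal $1$. For a matrix $A$, put $\nu(A)=\min_{\|w\|=1}\|A^Tw\|$. This function is $1$-Lipschitz in the operator norm, and it is the least singular value when $A$ is square.

\section{Convergence Analysis}

In this section, we first prove an inequality that limits how degenerate a generic family can be at several points at once. We then derive the error bounds from it.

We use the basic properties of globally subanalytic sets \cite{DM}. They include semialgebraic sets and graphs of analytic maps restricted to compact semialgebraic sets. They are closed under first-order definitions, and such a set with empty interior has measure zero. A globally subanalytic family of nonempty sets has a globally subanalytic selection. We also need Paw{\l}ucki's Puiseux theorem with parameters \cite{Pa}, in the following local form (see also \cite[Section 1.8]{Va}).

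\begin{lemma}\label{puiseux}
Let $U$ be an open ball and let $h:U\times(0,1)\to\R^j$ be bounded and globally subanalytic. There are an open ball $U'\subset U$, an integer $\kappa\ge1$ and $\epsilon>0$ such that $(a,\tau)\mapsto h(a,\tau^\kappa)$ extends analytically from $U'\times(0,\epsilon)$ to $U'\times(-\epsilon,\epsilon)$.
\end{lemma}

The next lemma is Kergin interpolation \cite{Ke,MM}; see also \cite[Section 3]{AL}.

\begin{lemma}\label{kergin}
Let $g$ be of class $C^r$ on a closed cube and let $z_0,\dots,z_r$ be nodes in the cube. With $T_j=\{\theta\in[0,1]^j:\sum_i\theta_i\le1\}$, the polynomial
\[
P(z)=\sum_{j=0}^r\int_{T_j}D^jg\Big(z_0+\sum_{i=1}^j\theta_i(z_i-z_0)\Big)[z-z_0,\dots,z-z_{j-1}]\,d\theta
\]
has the same derivatives as $g$ of orders $0,\dots,e-1$ at every node listed $e$ times. It has degree at most $r$ and coefficients bounded by $C\|g\|_{C^r}$, with $C$ independent of $g$ and of the nodes.
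\end{lemma}

Let $X\subset\R^{m'}$ and $Q\subset\R^k$ be compact semialgebraic sets, and let $\pi$ be a linear map on $\R^{m'}$ with $\pi(X)$ infinite. Let $G_q(x)=G(x,q)\in\R^{n'}$ be of class $C^1$ near $X\times Q$. Call a tuple $(x_0,\dots,x_k)\in X^{k+1}$ \emph{admissible} if the points $\pi x_i$ are distinct, and put
\[
\Phi[G_q](x)=\|G_q(x)\|+\nu(DG_q(x)),\qquad
\Delta_i=\prod_{j\ne i}\|\pi x_i-\pi x_j\|.
\]
We say that $G$ satisfies the \emph{multipoint inequality} with constant $c>0$ if
\begin{equation}\label{MP}
\max_{0\le i\le k}\frac{\Phi[G_q](x_i)}{\Delta_i}\ge c
\qquad\text{for all $q\in Q$ and all admissible tuples.}
\end{equation}
For $k=0$, this says that $0$ is a regular value on $X$. In general it says that no $G_q$ has singular zeros over $k+1$ distinct points, in a form that stays uniform as the points collide.

\begin{theorem}\label{sard}
Let $G$ be real analytic near $X\times Q$. Let $\mathcal H$ be a finite-dimensional space of polynomial maps $\R^{m'}\to\R^{n'}$, with a Euclidean norm. Assume that there is $C_0$ such that, for every admissible tuple, index $i$ and unit vector $w\in\R^{n'}$, some $H\in\mathcal H$ satisfies
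\begin{equation}\label{interp}
\|H\|\le C_0,\qquad H(x_i)=\Delta_iw,\qquad H(x_j)=0\quad(j\ne i).
\end{equation}
Then there is a closed set $Z\subset\mathcal H$ of measure zero with the following property. For each $a\in\mathcal H\setminus Z$ there is $c>0$ such that $G+b$ satisfies \eqref{MP} for all $b\in\mathcal H$ with $\|b-a\|\le c$.
\end{theorem}

The proof differentiates a family of arcs with respect to the perturbation. This device is familiar from Teissier's idealistic Bertini theorem \cite{Te}, and a related asymptotic Sard theorem is proved in \cite{KOS}. Here we follow $k+1$ arcs at once.

\begin{proof}
Let $Z$ be the set of $a\in\mathcal H$ such that, for every $t\in(0,1)$, there are $b\in\mathcal H$, $q\in Q$ and an admissible tuple with
\begin{equation}\label{bad}
\|b-a\|\le t,\qquad \Phi[G_q+b](x_i)\le t\Delta_i\quad(0\le i\le k).
\end{equation}
If \eqref{bad} has no solution for $(a,t)$, the desired property holds with $c=t$. In that case it has no solution for $(a',t/2)$ either, whenever $\|a'-a\|\le t/2$. Hence $Z$ is closed. It is globally subanalytic, so it suffices to show that it contains no open ball.

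Suppose that it contains an open ball $U$. Select $b,q,x_0,\dots,x_k$ in \eqref{bad} as globally subanalytic functions of $(a,t)\in U\times(0,1)$, and put
\[
g_i=G(x_i,q)+b(x_i).
\]
Apply Lemma~\ref{puiseux} to the bounded map $h=(b-a,q,x_0,\dots,x_k,g_0,\dots,g_k)$. After the substitution $t=\tau^\kappa$, each scalar component $h_j$ either vanishes identically or equals $\tau^{e_j}\tilde h_j(a,\tau)$, where $\tilde h_j$ is analytic and $\tilde h_j(\cdot,0)\not\equiv0$. Choose $a_0\in U'$ at which none of these finitely many functions $\tilde h_j(\cdot,0)$ vanishes. Then
\[
\|\partial_ah_j(a_0,t)\|=O(|h_j(a_0,t)|)\qquad\text{as }t\to0.
\]
By \eqref{bad}, there is therefore a constant $B$ such that, at $(a_0,t)$ and for all small $t$,
\begin{equation}\label{der}
\|\partial_ab-\mathrm{Id}\|\le Bt,\qquad
\|\partial_ax_i\|\le B,\qquad
\|\partial_ag_i\|\le Bt\Delta_i.
\end{equation}
Fix such a $t$ with $Bt\le1/2$ and $4(k+1)C_0Bt<1$. Then $S=\partial_ab$ is invertible and $\|S^{-1}\|\le2$.

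By \eqref{bad}, there are unit vectors $w_i$ with $\|D(G_q+b)(x_i)^Tw_i\|\le t\Delta_i$. Let $H_i$ satisfy \eqref{interp} for the index $i$ and the vector $w_i$. The $k+1$ vectors $(\partial_aq)S^{-1}H_i$ lie in $\R^k$, so they are linearly dependent. Normalize the coefficients $\alpha_i$ of a linear relation so that $|\alpha_i|\le1$ for all $i$ and $\alpha_l=1$ for some $l$. Then $\xi=S^{-1}\sum_i\alpha_iH_i$ satisfies
\[
(\partial_aq)\xi=0,\qquad (S\xi)(x_l)=\Delta_lw_l,\qquad \|\xi\|\le2(k+1)C_0.
\]
The chain rule now gives
\[
(\partial_ag_l)\xi=D(G_q+b)(x_l)\,(\partial_ax_l)\xi+\Delta_lw_l.
\]
Taking the inner product with $w_l$ and using \eqref{der}, we obtain
\[
\Delta_l\le2Bt\Delta_l\|\xi\|\le4(k+1)C_0Bt\,\Delta_l<\Delta_l,
\]
a contradiction.
\end{proof}

Now we apply this theorem to two families attached to $F$. The \emph{extended family} is
\begin{equation}\label{ext}
G_q(u,s,v)=\big(F(u,s,q),\,F_u(u,s,q)v\big),
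\end{equation}
with $X=J^{n+m}\times\{v:\frac12\le\|v\|\le\frac32\}$, $Q=I^k$ and $\pi(u,s,v)=s$. We call $F$ \emph{$k$-regular} if this family satisfies \eqref{MP} for some $c>0$. The \emph{original family} is $G_p(u)=F(u,p)$, with $X=J^n$, $Q=I^d$ and $\pi=\mathrm{Id}$. For this family, \eqref{MP} involves $d+1$ points.

To pass from polynomials to smooth maps we use Kergin interpolation, as was done for colliding zeros of Gaussian fields in \cite{AL,GS}.

\begin{theorem}\label{generic}
The following statements hold for all $n,m\ge1$ and $k\ge0$.
\begin{enumerate}
\item[(a)] Let $F$ be analytic near $J^{n+d}$. Then $F+\alpha(s)+\beta(s)u$ is $k$-regular for all vector polynomials $\alpha$ and matrix polynomials $\beta$ of degree at most $k$, except for a closed set of pairs $(\alpha,\beta)$ of measure zero.
\item[(b)] For $r\ge3k+2$, all $F$ in an open dense subset of $\mathcal C^r$ are $k$-regular.
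\item[(c)] For $r\ge2d+1$, the original family satisfies \eqref{MP} for all $F$ in an open dense subset of $\mathcal C^r$.
\end{enumerate}
In (b) and (c), the constant $c$ is locally uniform in $F$.
\end{theorem}

\begin{proof}
(a) Adding a polynomial map $P(u,s)$ to $F$ adds $H_P=(P,P_uv)$ to \eqref{ext}. We identify $P$ with $H_P$. Given an admissible tuple $x_j=(u_j,s_j,v_j)$, an index $i$ and a unit vector $w=(w',w'')\in\R^{2n}$, put
\[
\ell_i(s)=\prod_{j\ne i}\frac{(s-s_j)^T(s_i-s_j)}{\|s_i-s_j\|},\qquad
P(u,s)=\ell_i(s)\Big(w'+\frac{v_i^T(u-u_i)}{\|v_i\|^2}\,w''\Big).
\]
This $P$ has the form $\alpha(s)+\beta(s)u$, with degrees at most $k$ and uniformly bounded coefficients. Since $\ell_i(s_i)=\Delta_i$ and $\ell_i(s_j)=0$ for $j\ne i$, the map $H_P$ satisfies \eqref{interp}. Theorem~\ref{sard} gives (a).

(b) The space $\mathcal P$ of all polynomial maps in $(u,s)$ of degree at most $3k+2$ contains these interpolants, so Theorem~\ref{sard} applies to it as well. Polynomials are dense in $\mathcal C^r$. Hence there is a dense set of polynomial systems $\hat F$, each with a constant $c>0$, such that $\hat F+P$ is $k$-regular with constant $c$ for all $P\in\mathcal P$ with $\|P\|\le c$.

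Let $F\in\mathcal C^r$, and fix $q$ and an admissible tuple. Apply Lemma~\ref{kergin} to the components of $(F-\hat F)(\cdot,\cdot,q)$, listing each node $(u_i,s_i)$ three times. We obtain $P\in\mathcal P$ with $\|P\|\le C\|F-\hat F\|_{C^r}$, where $C$ does not depend on $q$ or on the tuple. At the points $(u_i,s_i,q)$, the maps $F$ and $\hat F+P$ have the same derivatives in $(u,s)$ up to order two. Their extended families therefore have the same values of $\Phi$ at every $x_i$. Thus $F$ is $k$-regular with constant $c$ whenever $\|F-\hat F\|_{C^r}<c/C$. The union of these balls is open and dense.

(c) Repeat the argument with polynomial maps in $u$ of degree at most $2d+1$. The interpolants are $\ell_i(u)w$, with $\ell_i$ formed from $u_0,\dots,u_d$. Now $\Phi$ involves derivatives only up to order one, so each node is listed twice.
\end{proof}

Next we turn \eqref{MP} into a pointwise bound by means of weighted Fekete points, a classical tool of potential theory \cite{ST}.

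\begin{lemma}\label{fekete}
If $G$ satisfies \eqref{MP}, then for every $q\in Q$ there are $y_1,\dots,y_k\in\pi(X)$, not necessarily distinct, such that
\[
\Phi[G_q](x)\ge c\prod_{j=1}^k\|\pi x-y_j\|\qquad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is \eqref{MP} itself. For $k\ge1$ and $\epsilon>0$, put $\phi=\Phi[G_q]+\epsilon$ and choose $(x_1,\dots,x_k)\in X^k$ maximizing
\[
V=\prod_{i<j}\|\pi x_i-\pi x_j\|\Big/\prod_i\phi(x_i).
\]
The maximum is positive, so the $\pi x_i$ are distinct. Let $x_0$ complete them to an admissible tuple, and let $W>0$ be the same quotient formed from all $k+1$ points. The value of $V$ on the tuple with $x_i$ omitted is $W\phi(x_i)/\Delta_i$. By maximality it is largest for $i=0$, so \eqref{MP} gives
\[
\Phi[G_q](x_0)+\epsilon\ge c\prod_{j=1}^k\|\pi x_0-\pi x_j\|.
\]
This also holds for every other $x_0\in X$, since the right side then vanishes. Let $\epsilon\to0$ along a sequence for which the points $\pi x_j$ converge.
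\end{proof}

We can now prove the main theorem. By Theorem~\ref{generic}, it applies to an open dense set of smooth systems and to almost every perturbation of an analytic system.

\begin{theorem}\label{main}
Let $F$ be $k$-regular with constant $c$, and put $C=25\cdot4^k\max\{1,2/\lambda\}/c^2$. For every $q\in I^k$ there are a set $Y_q=\{y_1,\dots,y_k\}\subset J^m$ and a constant $C_q$ such that
\begin{align}
\dist(s,\Sigma_q\cup Y_q)^2\prod_{j=1}^k\|s-y_j\|^2&\le Cf(u,(s,q),v),\label{main1}\\
\dist(s,\Sigma_q\cup Y_q)^{2k+2}&\le Cf(u,(s,q),v),\label{main2}\\
\dist(s,\Sigma_q)^{2k+2}&\le C_qf(u,(s,q),v)\label{main3}
\end{align}
for all $u\in I^n$, $s\in I^m$ and $v\ne0$. In particular, these bounds hold with $u=u_N(s,q)$ for every network $u_N$.
\end{theorem}

\begin{proof}
Take $Y_q$ from Lemma~\ref{fekete}, applied to \eqref{ext}. Normalize $\|v\|=1$ and put
\[
x_0=(u,s,v),\qquad\delta=\|G_q(x_0)\|,\qquad\rho=\dist(s,\Sigma_q\cup Y_q)\le1.
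\]
For \eqref{main1} we may assume $\rho>0$. The closed ball of radius $\rho/2$ about $x_0$ lies in $X$. It contains no zero of $G_q$, since $\pi$ maps such zeros into $\Sigma_q$. As in Ekeland's variational principle, we minimize
\[
\|G_q(x)\|+4\delta\rho^{-2}\|x-x_0\|^2
\]
over this ball. The function equals $\delta$ at the center and exceeds $\delta$ on the boundary. So a minimizer $x$ is interior, $\|G_q(x)\|\le\delta$, and the gradient vanishes at $x$. Hence
\[
\nu(DG_q(x))\le\frac{\|DG_q(x)^TG_q(x)\|}{\|G_q(x)\|}=\frac{8\delta}{\rho^2}\|x-x_0\|\le\frac{4\delta}\rho,
\]
and $\Phi[G_q](x)\le5\delta/\rho$. Since $\rho\le\|s-y_j\|$, we have $\|\pi x-y_j\|\ge\|s-y_j\|/2$. Lemma~\ref{fekete} gives
\[
c\,2^{-k}\rho\prod_{j=1}^k\|s-y_j\|\le5\delta.
\]
Squaring and using $\delta^2\le\max\{1,2/\lambda\}f$ proves \eqref{main1}. Using $\rho\le\|s-y_j\|$ once more gives \eqref{main2}.

For \eqref{main3}, we may assume that $Y'=Y_q\setminus\Sigma_q$ is nonempty. Put $\eta=\frac12\min_{y\in Y'}\dist(y,\Sigma_q)>0$. On the compact set where $(u,s)\in I^{n+m}$, $\|v\|=1$ and $\dist(s,Y')\le\eta$, the loss does not vanish. It is therefore bounded below by a positive constant, and \eqref{main3} holds there. Elsewhere $\rho\ge\eta\dist(s,\Sigma_q)$, and \eqref{main3} follows from \eqref{main2}.
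\end{proof}

The approximation rate in \cite{HZ} is expressed through the modulus of continuity of the branch, which is left undetermined there. We now determine it for generic systems. Call $E$ \emph{quasiconvex} if, for some $\Lambda$, any $p,p'\in E$ are joined in $E$ by a path of length at most $\Lambda\|p-p'\|$. Convex sets are examples.

\begin{theorem}\label{holder}
Assume that the original family satisfies \eqref{MP}. Then every branch $\bar u$ on a quasiconvex set $E$ satisfies
\[
\|\bar u(p)-\bar u(p')\|\le C\|p-p'\|^{1/(d+1)}\qquad(p,p'\in E),
\]
where $C$ depends only on $F$, $R$ and $\Lambda$.
\end{theorem}

\begin{proof}
Let $M>0$ bound $\|DF\|$ and $\|D^2F\|$. Let $p(t)$, $0\le t\le T$, be a path in $E$ parametrized by arc length. Put $z(t)=\bar u(p(t))$ and $\sigma(t)=\nu(F_u(z(t),p(t)))$. Where $\sigma>0$, continuity and the implicit function theorem show that $z$ is locally Lipschitz, with
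\begin{equation}\label{speed}
\|\dot z(t)\|\le M/\sigma(t)\quad\text{almost everywhere.}
\end{equation}
Put $\rho=T^{1/(d+1)}$. It suffices to prove $\|z(T)-z(0)\|\le C\rho$. Since $z$ is bounded, we may assume $0<\rho\le c/(4M)$.

Let $y_1,\dots,y_d\in\R^n$ be given by Lemma~\ref{fekete} for the parameter $p(0)$. Let $O$ be the relatively open set of times at which $\|z(t)-y_j\|>\rho$ for all $j$. For $t\in O$,
\[
c\rho^d\le\|F(z(t),p(0))\|+\nu(F_u(z(t),p(0)))\le2MT+\sigma(t).
\]
Since $2MT\le c\rho^d/2$, we get $\sigma(t)\ge c\rho^d/2$.

For a unit vector $e$, consider the function $e^Tz(t)$. By \eqref{speed}, it maps $O$ to a set of measure at most $2MT/(c\rho^d)=2M\rho/c$. It maps all other times into $d$ intervals of length $2\rho$. Its range is an interval, so
\[
|e^T(z(T)-z(0))|\le(2d+2M/c)\rho.
\]
Since $e$ is arbitrary, the proof is complete.
\end{proof}

Next we bound the error of the algorithm in terms of the quality of the training step.

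\begin{theorem}\label{apriori}
Let $F$ be $k$-regular, let $\bar u$ be a branch on $E$, and put $\varepsilon=\sup_E\|u_N-\bar u\|$. If the slice $q$ meets $\Sigma(\bar u)$, then
\begin{equation}\label{ap1}
\dist(s_N^*,\Sigma_q\cup Y_q)\le C\varepsilon^{1/(k+1)},\qquad
\dist(s_N^*,\Sigma_q)\le C_q\varepsilon^{1/(k+1)}.
\end{equation}
If $k=0$ and $E$ is quasiconvex, then the errors at the training points suffice:
\begin{equation}\label{ap2}
\dist(p_N^*,\Sigma)^2\le C\min_{1\le i\le K}\Big(\dist(p_i,\Sigma(\bar u))+\|u_N(p_i)-\bar u(p_i)\|^2\Big).
\end{equation}
The constants do not depend on the network or the data, and $C$ does not depend on $q$.
\end{theorem}

\begin{proof}
For $p\in E$, put $e(p)=\|u_N(p)-\bar u(p)\|$ and $\sigma(p)=\nu(F_u(\bar u(p),p))$. With $M$ as above,
\begin{equation}\label{upper}
\min_vf(u_N(p),p,v)\le(\sigma(p)+Me(p))^2+\tfrac\lambda2M^2e(p)^2.
\end{equation}
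At a point of $\Sigma(\bar u)$ in the slice, the right side is $O(\varepsilon^2)$. The minimal loss on the slice is no larger, so Theorem~\ref{main} gives \eqref{ap1}.

For \eqref{ap2}, follow a path in $E$ from $p$ to a point of $\Sigma(\bar u)$, up to the first zero of $\sigma$. The bound \eqref{speed} holds for any branch and gives $|\dot\sigma|\le M(1+M/\sigma)$ almost everywhere. Since $\sigma\le M$, we have $|\frac{d}{dt}\sigma^2|\le4M^2$. Integrating, and using $\sigma\le M$ when the truncated distance is $1$, we obtain $\sigma(p)^2\le C\dist(p,\Sigma(\bar u))$. Now apply \eqref{upper} at $p=p_i$, followed by Theorem~\ref{main}.
\end{proof}

\begin{remark}
By \cite{SYZ}, an $\alpha$-H\"older function on a cube in $\R^d$ has a ReLU approximation of width $O(N)$, depth $O(L)$ and uniform error $O((N^2L^2\log(N+2))^{-\alpha/d})$. H\"older functions on $E$ extend to the cube with the same exponent. Take $k=0$, a generic $F\in\mathcal C^{2d+1}$, and a branch on a quasiconvex set with $\Sigma(\bar u)\ne\emptyset$. Theorems~\ref{holder} and~\ref{apriori} then give such a network with
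\[
\dist(p_N^*,\Sigma)\le C\big(N^2L^2\log(N+2)\big)^{-\frac1{d(d+1)}}.
\]
Unlike the rate in \cite{HZ}, this contains neither the loss nor an unknown modulus of continuity. We do not claim that it is optimal in $N$ and $L$.
\end{remark}

Last we return to the setting of \eqref{old}. A branch that is smooth through a bifurcation is not generic, but it is common in models with a trivial solution or a symmetry. The next theorem needs no genericity. Its hypothesis \eqref{trans} is that of \cite{HZ}, imposed in every parameter direction. One direction would not suffice for \eqref{old} when $d\ge2$: for $F=p_1u$ and $u_N=\bar u=0$, the loss vanishes on the whole hyperplane $p_1=0$.

\begin{theorem}\label{smooth}
Let $\bar u$ be a $C^1$ branch near $p^*$, and put $A(p)=F_u(\bar u(p),p)$. Assume that $A(p^*)v^*=0$ with $\|v^*\|=1$, and that
\begin{equation}\label{trans}
(DA(p^*)\xi)v^*\notin\operatorname{range}A(p^*)\qquad\text{for all }\xi\in\R^d\setminus\{0\}.
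\end{equation}
Then, for all $(u,p,v)$ near $(\bar u(p^*),p^*,v^*)$,
\begin{equation}\label{sq}
\|p-p^*\|^2\le C_1f(u,p,v)+C_2\|u-\bar u(p)\|^2.
\end{equation}
If moreover $F$ is analytic, $d=1$ and $\dim\ker A(p^*)=1$, then near the same point
\begin{equation}\label{four}
|p-p^*|^4\le Cf(u,p,v).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A(p^*))^\perp$, and normalize $\|v\|=1$. Then
\[
\Pi A(p)v=\Pi\big(DA(p^*)(p-p^*)\big)v+o(\|p-p^*\|).
\]
By \eqref{trans}, there is $c>0$ such that $\|A(p)v\|\ge c\|p-p^*\|$ for $(p,v)$ near $(p^*,v^*)$. Since $\|A(p)v\|\le\sqrt f+M\|u-\bar u(p)\|$, this proves \eqref{sq}.

For \eqref{four}, write $z=(u,p)$ and translate $(\bar u(p^*),p^*)$ to the origin. Let the unit vector $w_0$ span $\ker A(0)^T$, and put $e=(v^*,0)$ and $\tau=(\bar u'(0),1)$. Since $DF(0)\tau=0$, we have $w_0^TDF(0)=0$ and $\ker DF(0)=\operatorname{span}\{e,\tau\}$. The bilinear form $\mathcal B=w_0^TD^2F(0)$ satisfies $\mathcal B(e,\tau)=w_0^TA'(0)v^*\ne0$. Taylor expansion of $w_0^TF(\bar u(p),p)=0$ gives $\mathcal B(\tau,\tau)=0$. Hence $\mathcal B$ is nondegenerate on $\ker DF(0)$.

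It suffices to prove $p^2\le C(\|F\|+\nu(F_u))$ near the origin. Suppose that this fails for every $C$ in every neighborhood. Then $(0,w_0,0)$ lies in the closure of the semianalytic set
\[
\{(z,w,\theta):\ \|w\|=1,\ p\ne0,\ \|F(z)\|^2+\|F_u(z)^Tw\|^2\le\theta^2p^4\}.
\]
The curve selection lemma gives analytic arcs $z(t)\to0$ and $w(t)\to w_0$, with $p(t)\ne0$ for $t>0$, along which $F=o(p^2)$ and $w^TF_u=o(p^2)$. Comparing orders of power series, we see that $t\frac{d}{dt}F(z(t))=o(p^2)$ and that $t\dot p/p$ has a positive limit. Therefore
\[
(w^TF_p)\,t\dot p=t\,w^T\tfrac{d}{dt}F(z(t))-(w^TF_u)\,t\dot u=o(p^2).
\]
Thus $w^TF_p=o(|p|)$, and so $w^TDF(z)=o(\|z\|)$. The unit vector $\zeta=\lim_{t\downarrow0}z/\|z\|$ lies in $\ker DF(0)$, because $F(z)=o(\|z\|)$. For each $\eta\in\ker DF(0)$,
\[
w^TDF(z)\eta=\|z\|\big(\mathcal B(\zeta,\eta)+o(1)\big).
\]
Hence $\mathcal B(\zeta,\eta)=0$ for all such $\eta$, contradicting nondegeneracy.
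\end{proof}

By \eqref{upper} and its proof, the loss at $(u_N(p^*),p^*,v^*)$ is $O(\varepsilon^2)$. For a minimizer over a small neighborhood of $(p^*,v^*)$, estimate \eqref{sq} therefore gives $\|p_N^*-p^*\|=O(\varepsilon)$, whereas \eqref{old} gives $O(\varepsilon^{1/2})$.

\section{Examples}

In this section, we examine the estimates on explicit systems. All computations are exact.

\subsection{One-dimensional example}

Let $F=u^2-p^2$, $\bar u(p)=p$ and $u_N(p)=p-\varepsilon$ near $p^*=0$. All hypotheses of Theorem~\ref{smooth} hold. Along the network,
\[
f=4(p-\varepsilon)^2+\frac\lambda2\varepsilon^2(2p-\varepsilon)^2,
\qquad
p_N^*=\varepsilon\,\frac{4+\lambda\varepsilon^2}{4+2\lambda\varepsilon^2}\sim\varepsilon,
\]
and the minimal loss is at most $\lambda\varepsilon^4/2$. Thus the power of the solution error in \eqref{sq} cannot be raised, and the power $4$ in \eqref{four} cannot be lowered.

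\subsection{Polynomial equations}

The examples of \cite{HZ} include $F=u^2-p$ and the general polynomial
\[
F=u^d+p_du^{d-1}+\dots+p_2u+p_1,\qquad d\ge2.
\]
At their turning points the branch is not differentiable, so \eqref{old} does not apply. The Jacobians of $(F,F_uv)$ with respect to $(p,u)$ and $(p_1,p_2)$ are, respectively,
\[
\begin{pmatrix}-1&2u\\0&2v\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&u\\0&v\end{pmatrix}.
\]
Both are invertible on $X$. Hence these systems are $0$-regular without perturbation, and $\dist(p,\Sigma)^2\le Cf$ holds near roots of every multiplicity.

\subsection{Higher dimensional examples}

The following examples show that no other choice of a dense set of systems gives better exponents or fewer exceptional points.

\begin{theorem}\label{sharp}
Let $n,m\ge1$ and $k\ge0$. Each of the following holds for all $F$ in some nonempty open subset of $\mathcal C^r$, where $r\ge3k+2$ in (a) and (b), and $r\ge2d+1$ in (c).
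\begin{enumerate}
\item[(a)] On some slice, \eqref{main3} fails with every exponent smaller than $2k+2$.
\item[(b)] If $k\ge1$, no estimate $\dist(s,\Sigma_q\cup Y_q)^\gamma\le Cf$ holds for all $q$ with $|Y_q|<k$ and with $C,\gamma>0$ independent of $q$.
\item[(c)] Some branch on a segment is not H\"older continuous with any exponent larger than $1/(d+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a smooth function $g(p)$, put $F^g=(u_1^2-g(p),u_2,\dots,u_n)$. For this system, the map $(\det F_u,F_2,\dots,F_n)$ equals $(2u_1,u_2,\dots,u_n)$. If $F$ is close to $F^g$ in $\mathcal C^r$, this map therefore has exactly one zero $u=U(p)\in J^n$ for each $p$, and $U$ is small in $C^{r-1}$. The function $\tilde g(p)=-F_1(U(p),p)$ is $C^{r-1}$-close to $g$, and
\begin{equation}\label{red}
\Sigma=\{\tilde g=0\},\qquad\min_vf(U(p),p,v)=\tfrac\lambda2\tilde g(p)^2.
\end{equation}

(a) For $k=0$, take $g=p_1$. Then $\Sigma$ is a hypersurface passing near the origin, and $|\tilde g(p)|\le2\dist(p,\Sigma)$ near it. The claim follows from \eqref{red}.

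For $k\ge1$, take
\[
g=\psi_0(s_1,q)+s_2^2+\dots+s_m^2,\qquad
\psi_0(s_1,q)=s_1^{k+1}+\sum_{j=1}^kq_js_1^{j-1}.
\]
Let $\psi(s_1,q)$ be the minimum of $\tilde g$ over $(s_2,\dots,s_m)\in J^{m-1}$. It is attained at a unique point near $0$. By the implicit function theorem, $\psi$ is $C^{r-2}$-close to $\psi_0$, and $r-2\ge k+1$.

The map $(s_1,q)\mapsto(\partial_{s_1}^j\psi_0)_{j=0}^k$ has a nondegenerate zero at the origin. Hence the corresponding map for $\psi$ has a zero $(s_1^0,q^0)$ nearby. Since $\partial_{s_1}^{k+1}\psi$ is uniformly close to $(k+1)!$, Taylor's formula gives
\[
0<\psi(s_1^0+t,q^0)\le2t^{k+1}\qquad(t>0,\ s_1^0+t\in J).
\]
Thus $\Sigma_{q^0}\subset\{s_1\le s_1^0\}$. For small $t$, the minimizing point with $s_1=s_1^0+t$ has distance at least $t$ from $\Sigma_{q^0}$. Its loss in \eqref{red} is at most $2\lambda t^{2k+2}$. Letting $t\to0$ proves (a).

(b) Choose disjoint closed balls $B_1,\dots,B_k\subset I^m$ with centers $e_j$ and radius $2\rho\le1$. Choose a smooth $g$ with $g=\|s-e_j\|^2+q_j$ for $s\in B_j$. The function $\mu_j(q)=\min_{s\in B_j}\tilde g(s,q)$ is continuous and uniformly close to $q_j$, and the minimum is attained within $\rho$ of $e_j$.

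For small $t>0$, the map $q\mapsto q-\mu(q)+(t,\dots,t)$ sends $I^k$ into itself. Brouwer's theorem gives $q$ with $\mu_j(q)=t$ for all $j$. Then $\Sigma_q$ misses all the balls, and any set $Y_q$ with fewer than $k$ points misses one of them. The minimizing point in that ball has distance at least $\rho$ from $\Sigma_q\cup Y_q$, while its loss in \eqref{red} is $\lambda t^2/2$. Letting $t\to0$ proves (b).

(c) Take $F$ close to $(u_1^{d+1}+\sum_{j=1}^dp_ju_1^{j-1},u_2,\dots,u_n)$. Eliminating $u_2,\dots,u_n$ leaves a scalar equation $\psi(u_1,p)=0$, with $\psi$ close in $C^r$ to the first component. As in (a), there is $(u_1^0,p^0)$ near the origin such that $\psi(\cdot,p^0)$ has a zero of order exactly $d+1$ at $u_1^0$.

Fix $p_j=p_j^0$ for $j\ge2$. Since $\partial_{p_1}\psi$ is close to $1$, the nearby solutions are $u_1=u_1^0+t$, $p_1=p_1^0+\chi(t)$, where $\chi\in C^{d+1}$ has a zero of order exactly $d+1$ at $0$. The function $\chi$ is strictly monotone for small $t\ge0$, and its inverse gives the required branch.
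\end{proof}

\section{Conclusion}

For generic nonlinear parametric systems, the EDNN loss controls the distance to the bifurcation set without any knowledge of the solution error. When $k$ parameters are held fixed, the optimal exponent is $2k+2$, and uniformity over all slices requires $k$ exceptional points. The same multipoint inequality gives the optimal H\"older exponent $1/(d+1)$ for solution branches.

The generic results do not decide whether a particular model is $k$-regular, and the proof gives no value for the constant in \eqref{MP}. One future direction is to bound this constant under random perturbations. Another is to find the optimal exponents among systems with a prescribed symmetry, such as discretized pattern formation models.

\end{document}
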